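# Coexistence of Any Number of Viruses on a Network with a Shared Resource: Invasion Conditions and a Cycle Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $m$ mutually exclusive viruses spreading over strongly connected layers of a population network with a shared resource. For $m=2$, Janson et al. proved that mutual invasion yields a coexisting equilibrium, and they left larger $m$ open. For any number of viruses, each endemic on its own, we obtain: i) a sufficient condition for an equilibrium containing all viruses, which uses only the single-virus equilibria, reduces to mutual invasion for $m=2$, and is optimal among continuous node-by-node conditions of its form; ii) lower bounds on long-run infection levels under a stronger condition, which agrees with the first when healing rates do not depend on the virus; and iii) for nondegenerate equilibria and an unrestricted number of nodes, a complete description of the possible supports, indices and invasion exponents of the endemic equilibria. Finally, on prescribed layers, all viruses coexist at equilibrium for a set of rates of positive measure if and only if one can pick a cycle in each layer so that the indicator vectors of their population nodes are linearly independent. In that case, for a nonempty open set of rates, one equilibrium attracts every solution that starts with all viruses present.

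## I. Introduction

In 1854 John Snow traced a cholera outbreak in London to a single water pump. A century later the El Tor biotype of cholera began to displace the classical one, while other variants have continued to circulate side by side. It is thus natural to ask which strains can remain in a population whose members share a contaminated resource.

Networked susceptible-infected-susceptible (SIS) models go back to [2], and adding a shared resource gives the susceptible-infected-water-susceptible (SIWS) model [3]. Janson, Gracy, Paré, Sandberg and Johansson [1] extended it to $m$ viruses with complete cross-immunity. Their coexistence result [1, Theorem 5] (see also [4]) concerns $m=2$: if each virus can invade the endemic equilibrium of the other, then some equilibrium contains both. They pose the case of more viruses as an open problem, and expect it to require uniqueness of the bi-virus coexisting equilibrium.

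The bi-virus SIS model has since been studied as a monotone system [5], [6]. Its coexisting equilibria can be counted with signs and need not be unique [7]. Monotonicity is lost for three viruses [8], and much less is known there. The closest result is [8, Theorem 5 and Corollary 1]: three SIS viruses coexist at equilibrium if every equilibrium with fewer viruses can be invaded. This is the conclusion that Hofbauer's index theorem [9] gives for ecological systems. General conditions for persistence, in terms of invasion rates at the invariant measures on the boundary, are given in [10], [11].

These results leave three gaps: i) they require all equilibria, or all invariant measures, of the smaller communities, which in general are unknown; ii) they do not determine exactly which invasion data force a coexisting equilibrium; and iii) they do not say which contact graphs can carry $m$ viruses.

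### Paper Contributions

All results are for arbitrary $m$ and strongly connected layers. In (i)–(iii), each virus is assumed endemic on its own.

(i) We extend [1, Theorem 5] to $m$ viruses with no uniqueness assumption, using $m$ single-virus equilibria and $m$ eigenvalues (Theorem 1). No continuous node-by-node condition of the same form does better (Proposition 2).

(ii) Under a related condition, identical to the first for $m=2$ or for virus-independent healing rates, we bound the long-run level of every virus that is initially present (Theorem 2).

(iii) For systems with nondegenerate equilibria and any number of nodes, we prove a converse to the index theorem (Theorem 3). This identifies exactly when the supports, indices and invasion exponents of the endemic equilibria with missing viruses force full coexistence (Corollary 1).

(iv) We give a necessary and sufficient graph condition for equilibrium coexistence on a set of rates of positive measure. It also yields globally attracting coexistence on an open set of rates (Theorem 4).

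Several ideas are borrowed. Proposition 1 is Hofbauer's theorem and perturbation argument [9], adapted to this model. Testing a species against competitors at their solitary levels is familiar for Lotka–Volterra systems [12]. Theorem 3 is in the spirit of Smale's construction [13] and of near-neutral reductions of multi-strain models [14]. Necessity in Theorem 4 follows Levin's limiting-factor argument [15]; see [16] for a matching condition in consumer–resource systems. Sufficiency uses a Volterra-type Lyapunov function, as in [17].

### Paper Outline

Section II sets up the model and the questions, and Section III collects tools. Sections IV–VII contain the results, Section VIII an example, and Section IX open problems. All proofs are in the Appendix.

### Notations

Let $[n]=\{1,\dots,n\}$. Vector inequalities and limits are entrywise, and $a\gg b$ means that $a_i>b_i$ for all $i$. We write $\rho(M)$ for the spectral radius of $M$ and $s(M)$ for its spectral abscissa. For $v\in\mathbb R^n$, the diagonal matrix with entries $v_1,\dots,v_n,1$ is $\operatorname{diag}(v,1)$.

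## II. Problem Formulation

### A. The multi-virus SIWS model

There are $n$ population nodes and one resource, numbered $n+1$. Let $p_i^k$ be the fraction of node $i$ infected by virus $k$, let $z^k$ be the level of virus $k$ in the resource, and let $u=\mathbf 1-\sum_l p^l$ be the vector of susceptible fractions. The model of [1] is

$$\dot p_i^k=-\delta_i^kp_i^k+u_i\Big(\beta_{iw}^kz^k+\sum_j\beta_{ij}^kp_j^k\Big),\qquad \dot z^k=\delta_w^k\Big(-z^k+\sum_ic_i^kp_i^k\Big).$$

Put $y^k=(p^k,z^k)$, $B^k=[\beta^k_{ij}]$ and $D^k=\operatorname{diag}(\delta_i^k)$. Let $b^k$ be the column $(\beta^k_{iw})$ and $c^k$ the row $(c_i^k)$. Define

$$B_w^k=\begin{bmatrix}B^k&b^k\\ \delta_w^kc^k&0\end{bmatrix},\qquad D_w^k=\begin{bmatrix}D^k&0\\0&\delta_w^k\end{bmatrix},$$

$$M^k(v)=-D_w^k+\operatorname{diag}(v,1)B_w^k,\qquad \lambda^k(v)=s(M^k(v)).$$

On $\mathcal D=\{y\ge\mathbf 0:\ u\ge\mathbf 0\}$ the model reads

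$$\dot y^k=M^k(u)\,y^k,\qquad k\in[m].\tag{1}$$

We do not impose the normalization $c^k\mathbf 1=1$ of [1], since rescaling $z^k$ restores it.

The *support* of an equilibrium in $\mathcal D$ is $K=\{k:y^k\ne\mathbf 0\}$. The equilibrium is *full* if $K=[m]$, and a *boundary* equilibrium otherwise. Its *invasion exponents* are the numbers $\lambda^l(u)$, $l\notin K$. It is *saturated* if none of them is positive.

*Subsystem* $K$ is (1) with only the viruses in $K$. Let $J_K$ be its Jacobian at an equilibrium with support $K$. That equilibrium is *regular* if $\det J_K$ and all invasion exponents are nonzero, and its *index* is then $\operatorname{sign}\det(-J_K)$. An empty determinant equals $1$. A system is regular if all its equilibria are.

### B. Problem Statements

(i) Can a full equilibrium be certified from the single-virus equilibria alone?

(ii) When do all viruses persist along solutions, and at what level?

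(iii) Exactly which data on the boundary equilibria force a full equilibrium?

(iv) Which layers admit a full equilibrium without fine tuning of the rates?

### C. Assumptions

**Assumption 1.** For every $k$, the diagonal of $D_w^k$ is positive, and $B_w^k$ is nonnegative and irreducible.

**Assumption 2.** For every $k$, $\lambda^k(\mathbf 1)>0$.

Both are hypotheses of [1, Theorem 5]. The second says that each virus is endemic on its own.

## III. Preliminaries

Under Assumption 1, the matrix $A^k=(D^k)^{-1}(B^k+b^kc^k)$ is nonnegative and irreducible.

**Lemma 1.** Let Assumption 1 hold.

(i) $\mathcal D$ is positively invariant. For $t>0$ we have $u(t)\gg\mathbf 0$, and $y^k(t)\gg\mathbf 0$ unless $y^k(0)=\mathbf 0$. Also $\limsup_{t\to\infty} z^k\le c^k\mathbf 1$.

(ii) For $v\gg\mathbf 0$, $\lambda^k(v)$ is strictly increasing in each $v_i$ and has the sign of $\rho(\operatorname{diag}(v)A^k)-1$.

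(iii) At an equilibrium, $p_i^k=u_i(A^kp^k)_i$, and $\lambda^k(u)=0$ for $k$ in the support.

**Lemma 2.** Let Assumption 1 hold, and let $v\gg\mathbf 0$ satisfy $\lambda^k(v)>0$.

(i) The system $\dot y^k=M^k(v-p^k)y^k$ has exactly one nonzero equilibrium $\tilde y^k(v)$ in the invariant set $\{y^k\ge\mathbf 0,\ p^k\le v\}$. It is strictly positive, has $p^k\ll v$, and attracts every nonzero solution in that set.

(ii) If a solution of (1) in $\mathcal D$ has $y^k(0)\neq\mathbf 0$ and $\liminf(u+p^k)\ge v$, then $\liminf y^k\ge\tilde y^k(v)$.

(iii) If $\lambda^k(\mathbf 1)>0$, every solution of (1) in $\mathcal D$ has $\limsup y^k\le\tilde y^k(\mathbf 1)$.

We write $\tilde y^k=(\tilde p^k,\tilde z^k)$ for the single-virus endemic equilibrium $\tilde y^k(\mathbf 1)$.

**Proposition 1** (after [9]). Let Assumption 1 hold, and let every saturated boundary equilibrium be regular. Then there are finitely many of them. Set

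$$\chi=1-(\text{sum of their indices}).$$

If all full equilibria are regular, they are finite in number and their indices sum to $\chi$. In particular, a full equilibrium exists whenever $\chi\ne0$.

## IV. Coexistence of $m$ Viruses

The obvious extension of mutual invasion tests virus $k$ against the susceptible profile $\mathbf 1-\sum_{l\ne k}\tilde p^l$, which can be negative when $m\ge3$. We instead add the competitors' *odds* of infection:

$$o_i^l=\frac{\tilde p_i^l}{1-\tilde p_i^l},\qquad \sigma_i^k=\frac1{1+\sum_{l\ne k}o_i^l},\qquad \mathcal R^k=\rho\big(\operatorname{diag}(\sigma^k)A^k\big).\tag{2}$$

**Theorem 1.** Let Assumptions 1 and 2 hold, and suppose that

$$\lambda^k(\sigma^k)>0\quad(\text{equivalently, }\mathcal R^k>1)\quad\text{for all }k\in[m].\tag{3}$$

Then every subset of $[m]$ is the support of an equilibrium of (1). In particular, a full equilibrium exists. At every equilibrium, each absent virus has a positive invasion exponent, and each present virus $k$ satisfies $\max_ip_i^k\ge1-1/\mathcal R^k$.

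This answers question (i). For $m=2$ we have $\sigma^1=\mathbf 1-\tilde p^2$ and $\sigma^2=\mathbf 1-\tilde p^1$, so we recover the existence statement of [1, Theorem 5]. Unlike [8, Corollary 1], the theorem needs no information about equilibria with two or more viruses. It does not assert uniqueness or stability.

**Remark 1 (Epidemiological Interpretation).** $\mathcal R^k$ is the reproduction number of virus $k$ when all competitors simultaneously exert the force of infection that each would exert alone.

The node-by-node rule in (2) cannot be enlarged anywhere.

**Proposition 2.** Let $m\ge2$, and let $\Phi:[0,1)^{m-1}\to(0,\infty)$ be continuous. Suppose that at some point $q$,

$$\Phi(q)>\Phi^*(q):=\Big(1+\sum_l\frac{q_l}{1-q_l}\Big)^{-1}.$$

Then some system with $n=m$ and $D^k_w=I$ satisfies Assumptions 1 and 2 and has no full equilibrium, although $\lambda^k(v^k)>0$ for all $k$, where $v_i^k=\Phi\big((\tilde p_i^l)_{l\ne k}\big)$.

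## V. Persistence of the Viruses

Away from equilibrium, our bound also involves the healing rates. Fix $k$ and $i$, and list the other viruses as $l_1,\dots,l_{m-1}$ so that $d_j=\delta_i^{l_j}$ is nondecreasing in $j$. Define

$$\pi_j=\sum_{h=1}^jd_h\,o_i^{l_h},\qquad \tau_i^k=\prod_{j=1}^{m-1}\frac{d_j+\pi_{j-1}}{d_j+\pi_j}.\tag{4}$$

The $j$th factor equals $(1+x)/(1+x+o_i^{l_j})$, where $x=\pi_{j-1}/d_j$ lies between $0$ and $\sum_{h<j}o_i^{l_h}$. Therefore

$$\prod_{l\ne k}(1-\tilde p_i^l)\le\tau_i^k\le\sigma_i^k,$$

with equality on the right when the $d_j$ coincide.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $\lambda^k(\tau^k)>0$ for some virus $k$. Then every solution in $\mathcal D$ with $y^k(0)\ne\mathbf 0$ satisfies

$$\liminf_{t\to\infty}y^k(t)\ge\tilde y^k(\tau^k)\gg\mathbf 0.$$

In particular, if $m=2$, or if $\delta_i^k$ does not depend on $k$, then (3) makes all viruses uniformly persistent.

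This answers question (ii). The bound is computed from single-virus systems and holds whether or not the solution converges.

## VI. Invasion Data That Force Coexistence

Proposition 1 draws on all boundary equilibria. We now show that nothing more about the existence of a full equilibrium can be deduced from their supports, indices and exponents.

A *table* is a finite list of entries $e$. Each entry consists of a nonempty support $K_e\subseteq[m]$, an index $\iota_e=\pm1$, and nonzero real numbers $\ell_e^l$ for $l\notin K_e$. The table of a regular system has one entry for each nonzero equilibrium, with the invasion exponents as the $\ell_e^l$. The healthy state is not recorded; its exponents are positive by Assumption 2.

**Theorem 3.** A table belongs to a regular system satisfying Assumptions 1 and 2, for some $n$, if and only if:

(T1) each singleton is the support of exactly one entry; and

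(T2) for each nonempty $K\subseteq[m]$, the entries with $K_e\subseteq K$ and $\ell_e^l<0$ for all $l\in K\setminus K_e$ have indices summing to $1$.

The system can be chosen with $B^k=0$ for all $k$, so that all transmission passes through the resource.

**Corollary 1.** Let $m\ge2$, let Assumptions 1 and 2 hold, and let all boundary equilibria be regular. For every integer $j\ge0$ there is a regular system satisfying both assumptions, possibly on a different number of nodes, with the same boundary entries and exactly $|\chi|+2j$ full equilibria. Hence the boundary entries force a full equilibrium if and only if $\chi\neq0$.

This answers question (iii). For $m=2$, $\chi$ equals $1$ under mutual invasion, $-1$ if neither virus can invade, and $0$ otherwise, in agreement with the bi-virus counts in [7].

**Remark 2.** For $m=3$, $\chi$ takes every integer value, even if every pair satisfies the hypotheses of [1, Theorem 5]. Start with one entry of index $1$ for each nonempty proper support, with all exponents positive. Add $r$ pairs of entries with support $\{1,2\}$ and opposite indices, and make the exponent of virus 3 negative in exactly one member of each pair. This can give $\chi=1+r$ or $\chi=1-r$. In particular, pairwise mutual invasion does not imply a full equilibrium.

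## VII. Layers That Permit Coexistence

Fix strongly connected directed graphs $\mathcal G^1,\dots,\mathcal G^m$ on $[n+1]$, with no loop at the resource. The *rates* are the diagonal entries of the $D_w^k$ and the entries $(B_w^k)_{ij}$ for the edges $j\to i$ of $\mathcal G^k$. They range over all positive values, and the other entries are zero. For a directed cycle $C$, loops included, let $\mathbf 1_C\in\{0,1\}^n$ indicate its population nodes.

**Theorem 4.** The following are equivalent.

(a) There are cycles $C_k$ in $\mathcal G^k$, $k\in[m]$, such that $\mathbf 1_{C_1},\dots,\mathbf 1_{C_m}$ are linearly independent.

(b) The rates for which (1) has a full equilibrium form a set of positive Lebesgue measure.

(c) For a nonempty open set of rates, (1) has a locally exponentially stable full equilibrium that attracts every solution in $\mathcal D$ with $y^k(0)\neq\mathbf 0$ for all $k$.

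This answers question (iv). Applied to subsystems, it shows that for almost all rates no equilibrium contains more than $n$ viruses. For three SIS viruses and $n\le2$, compare [8, Propositions 5 and 6].

**Remark 3 (Epidemiological Interpretation).** If all viruses use the same graph, the largest number that can coexist at equilibrium without fine tuning is the rank of its cycle vectors. On a single directed ring it is one. If every node both contaminates the resource and is exposed to it, it is $n$.

**Remark 4 (No shared resource).** All results hold for the SIS model, by deleting $z^k$ from the proofs. In the constructions for Proposition 2 and Theorem 3, add $b^kc^k$ to $B^k$. This preserves the equilibria, the signs of the exponents and, by a Schur complement, the indices. In (7) one then has $\lambda^k=\gamma(R_k-1)$ and takes $\gamma=1/\varepsilon$.

## VIII. Example

Let $n=m\ge3$ and $\alpha=(m+1)/(m+2)$. Take $D_w^k=I$, $\beta_{kk}^k=m/\alpha$, all other $\beta^k_{ij}=0$, and

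$$c^k=\frac{\mathbf 1^T}{m},\qquad b^k=\frac{m}{\alpha+(m-1)/2}\,\mathbf 1 .$$

Substitution shows that $\tilde p_k^k=\alpha$ and $\tilde p_i^k=1/2$ for $i\ne k$. Each virus alone thus infects at least half of every node, and $\mathbf 1-\sum_{l\ne k}\tilde p^l$ has no positive entry. However, $\sigma_k^k=1/m$, so $\mathcal R^k\ge1/\alpha>1$. By Theorems 1 and 2, all $2^m$ supports occur, and all viruses persist uniformly.

## IX. Conclusions

We extended the mutual invasion theorem of [1] to any number of viruses, determined which regular invasion data force a full equilibrium, and characterized the layers that admit one without fine tuning. We have not decided whether (3) implies persistence when $m\ge3$ and the healing rates depend on the virus. The number of nodes needed in Theorem 3 also remains open.

## References

[1] A. Janson, S. Gracy, P. E. Paré, H. Sandberg, K. H. Johansson, "Networked multi-virus spread with a shared resource: Analysis and mitigation strategies," arXiv:2011.07569, 2020.

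[2] A. Lajmanovich, J. A. Yorke, "A deterministic model for gonorrhea in a nonhomogeneous population," *Math. Biosci.* 28, 1976.

[3] J. Liu, P. E. Paré, E. Du, Z. Sun, "A networked SIS disease dynamics model with a waterborne pathogen," *Proc. American Control Conf.*, 2019.

[4] A. Janson, S. Gracy, P. E. Paré, H. Sandberg, K. H. Johansson, "Competitive networked bi-virus spread: Existence of coexistence equilibria," *Math. Biosci.* 377, 109286, 2024.

[5] V. Doshi, S. Mallick, D. Y. Eun, "Competing epidemics on graphs: Global convergence and coexistence," arXiv:2104.10872.

[6] M. Ye, B. D. O. Anderson, J. Liu, "Convergence and equilibria analysis of a networked bivirus epidemic model," arXiv:2111.07507.

[7] B. D. O. Anderson, M. Ye, "Equilibria analysis of a networked bivirus epidemic model using Poincaré–Hopf and manifold theory," arXiv:2210.11044.

[8] S. Gracy, M. Ye, B. D. O. Anderson, C. A. Uribe, "Towards understanding the endemic behavior of a competitive tri-virus SIS networked model," arXiv:2303.16457.

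[9] J. Hofbauer, "An index theorem for dissipative semiflows," *Rocky Mountain J. Math.* 20, 1990.

[10] J. Hofbauer, S. J. Schreiber, "Robust permanence for interacting structured populations," *J. Differential Equations* 248, 2010.

[11] J. Hofbauer, S. J. Schreiber, "Permanence via invasion graphs: Incorporating community assembly into modern coexistence theory," arXiv:2204.03773.

[12] K. Gopalsamy, "Global asymptotic stability in a periodic Lotka–Volterra system," *J. Austral. Math. Soc. Ser. B* 27, 1985.

[13] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.* 3, 1976.

[14] S. Madec, E. Gjini, "Predicting N-strain coexistence from co-colonization interactions: Epidemiology meets ecology and the replicator equation," *Bull. Math. Biol.* 82, 2020.

[15] S. A. Levin, "Community equilibria and stability, and an extension of the competitive exclusion principle," *Amer. Naturalist* 104, 1970.

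[16] P. Y. Yu, E. D. Sontag, "On non-monotonic steady state response curves," arXiv:2610.04029.

[17] H. Guo, M. Y. Li, Z. Shuai, "A graph-theoretic approach to the method of global Lyapunov functions," *Proc. Amer. Math. Soc.* 136, 2008.

[18] H. L. Smith, P. Waltman, *The Theory of the Chemostat*, Cambridge Univ. Press, 1995.

[19] V. Guillemin, A. Pollack, *Differential Topology*, Prentice-Hall, 1974.

[20] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

## Appendix

### Proof of Lemma 1

(i) If $u_i=0$, then $\dot u_i=\sum_k\delta_i^kp_i^k>0$. The matrix $M^k(u)$ is Metzler for $u\ge\mathbf 0$ and irreducible for $u\gg\mathbf 0$. These facts give invariance and positivity. The last claim follows from $\dot z^k\le\delta_w^k(c^k\mathbf 1-z^k)$.

(ii) Monotonicity is part of the Perron–Frobenius theorem. Let $\operatorname{diag}(v)A^kx=rx$ with $x\gg\mathbf 0$. Then $M^k(v)(x,c^kx)=((r-1)D^kx,0)$. Multiplying by the positive left Perron vector of $M^k(v)$ gives the sign.

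(iii) Substitute $z^k=c^kp^k$. For $k$ in the support, (i) shows that $y^k$ is a positive null vector of $M^k(u)$. □

### Proof of Lemma 2

(i) For $v=\mathbf 1$ this is [1, Theorem 3]. In general, substituting $p^k=\operatorname{diag}(v)q$ gives the single-virus model with matrix $B_w^k\operatorname{diag}(v,1)$. Its linearization at zero is similar to $M^k(v)$, so the same theorem applies.

For the other parts, let $\Gamma_v(y^k)=M^k\big((v-p^k)_+\big)y^k$. On the nonnegative orthant this field is locally Lipschitz, and each component is nondecreasing in the other variables. Hence its sub- and supersolutions remain ordered [18, Appendix B].

(ii) Write $\tilde y^k(v)=(p^*,z^*)$, fix $\eta\in(0,1)$, and set $v'=v-\eta p^*$. Then $\lambda^k(v')>\lambda^k(v-p^*)=0$. Since $v'-(1-\eta)p^*=v-p^*$, we have $\tilde y^k(v')=(1-\eta)\tilde y^k(v)$.

For all $t$ beyond some $T>0$ we have $u\ge(v'-p^k)_+$, and so $\dot y^k\ge\Gamma_{v'}(y^k)$. Compare with the solution that starts at a small positive multiple of $y^k(T)$. This gives $\liminf y^k\ge(1-\eta)\tilde y^k(v)$. Now let $\eta\to0$.

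(iii) Since $u\le\mathbf 1-p^k$, we have $\dot y^k\le\Gamma_{\mathbf 1}(y^k)$. Apply (i). □

### Proof of Proposition 1

At a regular saturated equilibrium with support $K$, the Jacobian $J$ of (1) is block triangular. Its diagonal blocks are $J_K$ and the Hurwitz matrices $M^l(u)$, $l\notin K$. So the equilibrium is isolated, and $\operatorname{sign}\det(-J)$ is its index. The saturated equilibria form a compact set, as do the saturated boundary equilibria. This proves both finiteness claims.

Now suppose that all full equilibria, if any, are regular. Add $\varepsilon\mathbf 1$ to the vector field of (1), and call the result $f_\varepsilon$. For small $\varepsilon>0$ it points strictly inward on every facet of the polytope

$$\mathcal P=\{y\in\mathcal D:z^k\le c^k\mathbf 1+1\text{ for all }k\}.$$

A linear homotopy to $y\mapsto y-y_0$, with $y_0$ interior, shows that $-f_\varepsilon$ has degree $1$ on $\mathcal P$.

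A zero of $f_\varepsilon$ in $\mathcal P$ is interior and satisfies $M^k(u)y^k=-\varepsilon\mathbf 1$. Thus $\lambda^k(u)<0$ for every $k$. As $\varepsilon\to0$, such zeros therefore accumulate only at saturated equilibria.

Conversely, the implicit function theorem gives exactly one zero of $f_\varepsilon$ near each saturated equilibrium, with the same determinant sign. This zero lies in $\mathcal P$, because for $l\notin K$,

$$y^l=\varepsilon\int_0^\infty e^{tM^l(u)}\mathbf 1\,dt\gg\mathbf 0,$$

and the other constraints are strict at $\varepsilon=0$. So the indices of all saturated equilibria sum to $1$. Full equilibria are saturated, and the claim follows. □

### Proof of Theorem 1

At any equilibrium, Lemma 2(iii) gives $p^l\le\tilde p^l$. Hence $(A^lp^l)_i\le(A^l\tilde p^l)_i=o_i^l$. By Lemma 1(iii),

$$1-p_i^k=u_i\Big(1+\sum_{l\ne k}(A^lp^l)_i\Big)\le\frac{u_i}{\sigma_i^k}.\tag{5}$$

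If virus $k$ is absent, then $u\ge\sigma^k$, so $\lambda^k(u)\ge\lambda^k(\sigma^k)>0$. If it is present, (5) gives

$$1=\rho(\operatorname{diag}(u)A^k)\ge\big(1-\max_ip_i^k\big)\mathcal R^k .$$

It follows that no nonempty subsystem $K$ has a saturated boundary equilibrium. Proposition 1 applies to it with $\chi=1$ and yields an equilibrium with support $K$. □

### Proof of Proposition 2

By continuity we may take $q\gg\mathbf 0$, so that $\Phi^*(q)<1$. Choose $a,a'>1$ with

$$a\,\Phi(\mathbf 0)>1,\qquad a'\Phi^*(q)<1<a'\Phi(q).$$

Set $\beta_{mm}^m=a'$, and for $l<m$ set

$$\beta_{ll}^l=a,\qquad \beta_{ml}^l=\frac{q_l}{(1-q_l)(1-1/a)}.$$

All other $\beta^k_{ij}$ are zero. Take $b^k=\varepsilon\mathbf 1$ and $c^k=\mathbf 1^T/m$. Both assumptions hold, and $z^k\le1$ at equilibria.

Let $l<m$. Every equilibrium has $p_l^k\le\varepsilon$ for $k\ne l$. If virus $l$ is present, then $1/u_l=a+\varepsilon z^l/p_l^l\ge a$, so $p_l^l\ge1-1/a-m\varepsilon$. Thus, as $\varepsilon\to0$ and uniformly over these equilibria,

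$$u_l\to\frac1a,\qquad p_l^l\to1-\frac1a,\qquad (A^lp^l)_m\to\frac{q_l}{1-q_l}.\tag{6}$$

For the single-virus equilibria we obtain $\tilde p_m^l\to q_l$, and $\tilde p_l^k\to0$ for $k\ne l$. The $(k,k)$ entry of $\operatorname{diag}(v^k)A^k$ therefore tends to $a\Phi(\mathbf 0)>1$ if $k<m$, and to $a'\Phi(q)>1$ if $k=m$. So all $\lambda^k(v^k)$ are positive for small $\varepsilon$.

At a full equilibrium, $u_m\le\big(1+\sum_{l<m}(A^lp^l)_m\big)^{-1}$, and by (6) this bound tends to $\Phi^*(q)$. Row $m$ of $\operatorname{diag}(u)A^m$ sums to $u_m(a'+\varepsilon)$, and each other row sums to at most $\varepsilon$. For small $\varepsilon$ all row sums are below $1$, which contradicts $\lambda^m(u)=0$. □

### Proof of Theorem 2

Fix $i$ and use the notation of (4), with $d_0=0$. Let $U_j=1-\sum_{h=1}^jp_i^{l_h}$, and let $T_j$ be the product of the first $j$ factors in (4). Thus $U_0=T_0=1$ and $0\le u_i\le U_j\le1$.

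By Lemma 2(iii), $\limsup(B_w^ly^l)_i\le(B_w^l\tilde y^l)_i=\delta_i^lo_i^l$. So for some function $\epsilon(t)\to0$,

$$\begin{aligned}\dot U_j&\ge\sum_{h=1}^jd_h(U_{h-1}-U_h)-\pi_jU_j-\epsilon(t)\\&=\sum_{h=0}^{j-1}(d_{h+1}-d_h)U_h-(d_j+\pi_j)U_j-\epsilon(t).\end{aligned}$$

The definition of $T_j$ gives

$$(d_j+\pi_j)T_j=(d_{j-1}+\pi_{j-1})T_{j-1}+(d_j-d_{j-1})T_{j-1},$$

and hence $(d_j+\pi_j)T_j=\sum_{h=0}^{j-1}(d_{h+1}-d_h)T_h$.

The coefficients $d_{h+1}-d_h$ are nonnegative. Induction on $j$ therefore yields $\liminf U_j\ge T_j$. For $j=m-1$ this reads $\liminf(u_i+p_i^k)\ge\tau_i^k$. Lemma 2(ii) completes the proof. □

### Proof of Theorem 3

*Part 1: Necessity.* Lemma 2(i) gives (T1). Proposition 1, applied to each subsystem, gives finiteness and (T2), since the healthy state is not saturated.

*Part 2: From maps on a simplex to networks.* Let $\Delta=\{\theta\in\mathbb R^m:\theta\ge\mathbf 0,\ \mathbf 1^T\theta=1\}$. Let $\Delta_K$ be the face where $\theta_l=0$ for $l\notin K$, let $H_K$ be its tangent space, and let $P_K$ be the orthogonal projection onto $H_K$.

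Let $g:\Delta\to\mathbb R^m$ be smooth. A point $\theta$ with support $K$ is a *rest point* if $P_Kg(\theta)=0$, that is, if the $g_k(\theta)$, $k\in K$, are equal. Its index is $\operatorname{sign}\det(-P_KDg(\theta)|_{H_K})$. Its exponents are $g_l(\theta)-\theta^Tg(\theta)$, $l\notin K$. Adding one function to all components of $g$ changes none of these data.

Call $g$ *regular* if all indices and exponents are nonzero. In that case $P_Kg$ has no zero on the relative boundary of $\Delta_K$, since such a zero would be a rest point with a zero exponent. Its interior zeros are nondegenerate. Hence $g$ has a finite table. Moreover, under $C^1$-small perturbations the rest points and exponents vary continuously, supports and indices are preserved, and no new rest points appear.

**Lemma 3.** The table of a regular $g$ is the table of a regular system with $B^k=0$ that satisfies Assumptions 1 and 2.

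*Proof. Step 1: a family of networks.* Suppose that

$$G_k(z)=\sum_{i=2}^n\frac{\omega_i^k}{1+a_i^Tz},\qquad \omega_i^k>0,\quad a_i\in\mathbb R^m,\quad a_i\gg\mathbf 0,$$

defines a regular map $G$ on $\Delta$. Put $a_1=\mathbf 1$. For $\varepsilon>0$, let all healing and decay rates equal $\gamma=2/\varepsilon$, and set

$$B^k=0,\qquad\beta_{iw}^k=\gamma a_{ik},\qquad c_1^k=2,\qquad c_i^k=\varepsilon\omega_i^k/a_{ik}\quad(i\ge2).$$

Given $z=(z^1,\dots,z^m)$, the equations $\dot p=0$ have the unique solution $p_i^k=a_{ik}z^k/(1+a_i^Tz)$. Define $R_k(z)=2/(1+\mathbf 1^Tz)+\varepsilon G_k(z)$. At that solution,

$$\dot z^k=\gamma z^k(R_k(z)-1),\qquad\lambda^k(u)=\gamma\big(\sqrt{R_k(z)}-1\big).\tag{7}$$

The second formula holds because the nonzero eigenvalues of $I+M^k(u)/\gamma$ are $\pm\sqrt{R_k(z)}$. Assumption 1 is clear, and Assumption 2 follows from $R_k(\mathbf 0)>2$.

Write $z=r\theta$ with $r>0$ and $\theta\in\Delta$. The function $\theta^TR(r\theta)$ decreases strictly in $r$, so it equals $1$ at a unique $r_\varepsilon(\theta)$. By the implicit function theorem, $r_\varepsilon\to1$ in $C^1(\Delta)$ as $\varepsilon\to0$.

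By (7), nonzero equilibria correspond bijectively, with the same supports, to rest points of $\theta\mapsto G(r_\varepsilon(\theta)\theta)$. This map tends to $G$ in $C^1(\Delta)$. An exponent $\ell$ of such a rest point gives $R_l=1+\varepsilon\ell$, and hence the invasion exponent $\ell+O(\varepsilon)$.

We next compare indices. The $p$-block of $-J_K$ splits over the nodes into matrices $\gamma(I+x\mathbf 1^T)$ with $x\ge\mathbf 0$, so its determinant is positive. Its Schur complement is $-\gamma\operatorname{diag}(z)DR(z)$, with rows and columns restricted to $K$. Now

$$-DR=\frac2{(1+r)^2}\mathbf 1\mathbf 1^T-\varepsilon DG .$$

Use an orthonormal basis of $\mathbb R^K$ consisting of $\mathbf 1/\sqrt{|K|}$ and a basis of $H_K$, and divide the last $|K|-1$ rows by $\varepsilon$. This shows that

$$\varepsilon^{1-|K|}\det(-DR)\to\tfrac{|K|}2\det\big(-P_KDG|_{H_K}\big).$$

So for small $\varepsilon$ the system is regular and has the supports and indices of $G$. Its exponents tend to those of $G$.

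*Step 2: density.* Let $\mathcal F$ be the span of the functions $(1+a^T\theta)^{-1}$, $a\gg\mathbf 0$. Its closure in $C^1(\Delta)$ contains all their partial derivatives with respect to $a$, as limits of difference quotients. At $a=\mathbf 1$ we have $1+a^T\theta=2$, so these derivatives give nonzero multiples of all monomials in $\theta$. Hence $\mathcal F$ is dense in $C^1(\Delta)$.

*Step 3: exact exponents.* Let $\theta_e$ be the rest points of $g$, and $\ell=(\ell_e^l)$ its exponents. Choose smooth functions $\psi_e$ with $\psi_e(\theta_e)=1$ that vanish near the other rest points. For $t=(t_e^l)$ in the cube $Q=\{\|t\|_\infty\le\kappa\}$, put

$$g_l^t=g_l+\sum_{e:\,l\notin K_e}t_e^l\psi_e .$$

For small $\kappa$, each $g^t$ is regular, with the rest points and indices of $g$ and with exponents $\ell+t$.

Replace the $g_l$ and $\psi_e$ by $C^1$-close members of $\mathcal F$. Then add to all components one member of $\mathcal F$, chosen so that all coefficients become positive for all $t\in Q$. This gives maps $G^t$ as in Step 1, depending affinely on $t$.

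Take the approximations close enough, and then $\varepsilon$ small enough. Since $Q$ is compact, the resulting systems are regular for all $t\in Q$ and have the required supports and indices. Their exponents $\Lambda(t)$ are continuous and satisfy $\|\Lambda(t)-\ell-t\|_\infty\le\kappa$. By Brouwer's theorem, the map $t\mapsto t+\ell-\Lambda(t)$ has a fixed point in $Q$. At that point $\Lambda(t)=\ell$. □

*Part 3: Construction of the map.* We need a standard consequence of Hopf's theorem.

**Lemma 4.** Let $\Omega\subset\mathbb R^d$ be a $d$-simplex with $d\ge1$, and let $F:\Omega\to\mathbb R^d$ be smooth with no zero on $\partial\Omega$. Let $\iota_1,\dots,\iota_r\in\{\pm1\}$, $r\ge0$, sum to $\deg(F,\Omega,0)$. Then some smooth map equal to $F$ near $\partial\Omega$ has exactly $r$ zeros, all nondegenerate, with determinant signs $\iota_1,\dots,\iota_r$.

*Proof.* For $d=1$, the degree is half the difference of the endpoint signs, so the prescribed crossings can be placed alternately.

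For $d\ge2$, keep $F$ outside a smooth interior ball that contains its zeros. Inside that ball choose $r$ disjoint small balls. On the $j$th, prescribe an affine isomorphism that vanishes at the centre and has determinant sign $\iota_j$. The remaining region is a compact connected oriented $d$-manifold, and the normalized map has total degree zero on its boundary. By Hopf's extension theorem [19, Chapter 3, §6], a degree-zero map from the boundary of such a manifold to $S^{d-1}$ extends over the manifold. This gives an extension without zeros, which we smooth by a small uniform approximation near that region. □

Given a table satisfying (T1) and (T2), we start from $g=0$ and treat the faces in order of nondecreasing size. After face $K$ is treated, the rest points with support $K$ will match the entries with support $K$.

Let $\psi$ be a smooth correction with compact support in the relative interior of $\Delta_K$. Write $\theta_K$ for the part of $\theta$ indexed by $K$, and $x=\mathbf 1^T\theta_K$. Extend $\psi$ to $\Delta$ as $\zeta(x)\psi(\theta_K/x)$, where $\zeta$ is smooth, vanishes on $[0,1/2]$, and has $\zeta(1)=1$. The extension vanishes on each face $\Delta_L$ with $L\not\supseteq K$. So such corrections do not affect faces already treated.

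A vertex is always a rest point of index $1$, as (T1) and (T2) require. Now let $|K|\ge2$. All exponents on the proper faces of $\Delta_K$ are nonzero. Hence $-P_Kg$ has a well-defined degree $\mu$ on $\Delta_K$.

By Lemma 4, we can arrange that it has exactly $|\mu|$ zeros, all nondegenerate. Then $(g_k)_{k\in K}$ is regular on $\Delta_K$. By Lemma 3 and Part 1, its table satisfies (T2). Its entries on proper faces are the prescribed ones, restricted to $K$. Comparing with (T2) for the given table shows that

$$\mu=\sum_{e:\,K_e=K}\iota_e .$$

A second use of Lemma 4 gives exactly one rest point of index $\iota_e$ for each entry with support $K$.

In both cases, we finish the face by adding bump functions to the components $g_l$, $l\notin K$, so that the exponents at these rest points equal $\ell_e^l$.

After the last face, $g$ is regular and has the given table. Lemma 3 supplies the system. □

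### Proof of Corollary 1

All proper subsystems are regular. So the boundary entries are finite in number, satisfy (T1), and satisfy (T2) for $K\neq[m]$. Append $|\chi|+2j$ entries with support $[m]$ whose indices sum to $\chi$, and apply Theorem 3. If $\chi=0$, the choice $j=0$ gives a system with no full equilibrium. If $\chi\ne0$, use Proposition 1. □

### Proof of Theorem 4

Clearly (c) implies (b).

*Part 1: (b) implies (a).* Suppose that (a) fails. Fix the rates, let $N^k=(D_w^k)^{-1}B_w^k$, and define

$$\Psi_k(x)=\log\rho\big(\operatorname{diag}(e^{x},1)N^k\big),\qquad x\in\mathbb R^n .$$

This function is smooth, because the Perron root is simple. Expanding the characteristic polynomial over disjoint cycles shows that $\Psi_k$ depends on $x$ only through the numbers $\mathbf 1_C^Tx$, for cycles $C$ of $\mathcal G^k$. So $\nabla\Psi_k$ is a linear combination of these vectors $\mathbf 1_C$.

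Since (a) fails, multilinearity gives $\nabla\Psi_1\wedge\dots\wedge\nabla\Psi_m=0$ everywhere. By Sard's theorem, $\Psi(\mathbb R^n)$ is a null subset of $\mathbb R^m$.

Now replace each $B_w^k$ by $e^{-t_k}B_w^k$. A full equilibrium of the new system satisfies $\operatorname{diag}(u,1)N^ky^k=e^{t_k}y^k$ with $y^k\gg\mathbf 0$. Hence $t=\Psi(\log u)$.

The set of rates in (b) is semialgebraic, and so measurable. In logarithmic coordinates, we have shown that it meets every translate of a fixed $m$-dimensional subspace in a null set. By Fubini's theorem it is null.

*Part 2: A Lyapunov function under (a).* In $\mathcal G^k$, give $C_k$ weight $1$ and every other cycle a small positive weight. Then multiply all weights by a small constant. Let $F_{ij}^k$ be the total weight of the cycles that use the edge $j\to i$. It is positive on every edge, and

$$\hat y_i^k:=\sum_jF_{ij}^k=\sum_jF_{ji}^k,\qquad i\in[n+1].\tag{8}$$

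By the choice of weights, the population parts $\hat p^1,\dots,\hat p^m$ are linearly independent, and $\hat u=\mathbf 1-\sum_k\hat p^k\gg\mathbf 0$. With the convention $u_{n+1}=\hat u_{n+1}=1$, choose the rates

$$D_w^k=I,\qquad (B_w^k)_{ij}=\frac{F_{ij}^k}{\hat u_i\,\hat y_j^k}.$$

By Lemma 1(i), it suffices to work where $y\gg\mathbf 0$ and $u\gg\mathbf 0$. Put $\xi_i^k=y_i^k/\hat y_i^k$, $\nu_i=u_i/\hat u_i$ and $q_{ij}^k=\nu_i\xi_j^k/\xi_i^k$. Then

$$\dot y_i^k=\sum_jF_{ij}^k(\nu_i\xi_j^k-\xi_i^k),$$

so $\hat y$ is a full equilibrium. With $h(x)=x-1-\log x\ge0$, define

$$V=\sum_{k,i}\hat y_i^kh(\xi_i^k)+\sum_{i\le n}\hat u_ih(\nu_i),$$

$$W=\sum_{k,i,j}F_{ij}^kh(q_{ij}^k)+\sum_{i\le n}(1-\hat u_i)h(1/\nu_i).$$

We have $\partial V/\partial y_i^k=1/\nu_i-1/\xi_i^k$. By (8), $\sum_{i,j}F_{ij}^k\xi_j^k=\sum_iy_i^k$ and $\sum_{i,j}F_{ij}^k\log(\xi_j^k/\xi_i^k)=0$. Therefore

$$\begin{aligned}\dot V&=\sum_{k,i,j}F_{ij}^k\Big(\xi_j^k-\frac{\xi_i^k}{\nu_i}+1-q_{ij}^k\Big)\\&=\sum_{i\le n}\Big[(1-u_i)\Big(1-\frac1{\nu_i}\Big)-(1-\hat u_i)\log\nu_i\Big]-\sum_{k,i,j}F_{ij}^kh(q_{ij}^k)\\&=-W-\sum_{i\le n}\frac{(u_i-\hat u_i)^2}{u_i}\ \le\ -W.\end{aligned}\tag{9}$$

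We claim that there is a constant $\kappa_1$ such that

$$\|y-\hat y\|^2\le\kappa_1W(y)\quad\text{whenever }W(y)\text{ is small enough}.\tag{10}$$

Indeed, small $W$ forces every $\nu_i$, and every $q_{ij}^k$ on an edge, to be $1+O(\sqrt W)$. Strong connectivity gives $\xi_i^k=\xi_1^k(1+O(\sqrt W))$, where $\xi_1^k\le1/\hat p_1^k$. The identity $\sum_k(p^k-\hat p^k)=\hat u-u$ then yields

$$\sum_k(\xi_1^k-1)\hat p^k=O(\sqrt W).$$

Linear independence gives $\xi_1^k=1+O(\sqrt W)$, which proves (10).

*Part 3: (a) implies (c).* Near $\hat y$, the function $V$ is comparable to $\|y-\hat y\|^2$. By (9) and (10), $\hat y$ is exponentially stable, so its Jacobian is Hurwitz [20, Chapter 4]. Consequently, for all nearby rates, one fixed neighbourhood $U$ of $\hat y$ lies in the basin of an exponentially stable full equilibrium. By (10), there is $w>0$ with $W\ge w$ outside $U$.

Multiply each rate by a factor in $(1-\eta,1+\eta)$, where $\eta\le1/2$, and keep the functions $V$ and $W$. Then $\dot V$ changes by at most

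$$\eta\sum_{k,i,j}F_{ij}^k\Big(\xi_j^k+\frac{\xi_i^k}{\nu_i}+1+q_{ij}^k\Big).$$

By Lemma 1(i), the $\xi_i^k$ are eventually bounded by a constant independent of the solution and of the factors. Also $x\le2h(x)+2$ for all $x>0$. So there is a constant $\kappa_2$ such that, for large $t$,

$$\dot V\le-W+\kappa_2\eta(1+W).$$

For small $\eta$, the right side is at most $-w/2$ outside $U$. Since $V\ge0$, every solution with all viruses initially present enters $U$, and hence converges to the full equilibrium. □
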